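# The Price of a Prescribed Latent Distribution in Joint Kernel Gromov–Wasserstein Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint kernel entropic Gromov–Wasserstein (JK-EGW) alignment seeks embeddings that keep related observations close while every modality follows a prescribed latent law $\nu$. We determine when this requirement costs only a constant factor. Let $d\ge3$, and suppose the given features are non-collapsed: either they lie in $\mathbb R^d$ and have a bounded density modulo $\mathbb Z^d$, or they lie in a Hilbert space and obey a ball-growth bound of exponent larger than $d$. If the modalities share a feature law and $\nu$ is the law of an $H^1$ map on the $d$-torus, the features can be reshaped to have law exactly $\nu$ with a constant-factor increase in kernel energy. The factor is independent of the nonnegative kernel and of the number of modalities. For features in $\mathbb R^d$ the condition on $\nu$ is also necessary, and the best factor is comparable to the least Dirichlet energy of such a map. The standard Gaussian on $\mathbb R^d$ has a finite price exactly when $d\ge3$. When the feature laws differ, an additive term appears, which can be made arbitrarily small but cannot be removed. The proof constructs a random map that uniformizes any bounded density on the torus with bounded mean-square stretch on every pair of points. No Lipschitz map can do this in general.

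## 1 Introduction

A shared representation of several modalities should place related observations near one another, and it should be spread out in a controlled way. Wu, Zhu, and Shi (2026) combine these aims in the JK-EGW objective. It minimizes a kernel-weighted sum of squared latent distances, subject to every modality having a latent law $\nu$ chosen by the user. Their motivating question is whether semantic structure can survive this constraint. They show how to estimate and optimize the objective, and they leave the choice of $\nu$ and the regime of many modalities for future work.

Estimating the optimal value does not tell us whether that value is small. Suppose pretrained encoders already give features that respect the affinities and do not collapse. Their law is typically irregular, and changing it to $\nu$ must stretch some distances. An affinity kernel may put all its weight on the stretched pairs. We therefore ask: for which $\nu$ can every such representation be given the law $\nu$ at the cost of a constant factor, whatever the kernel?

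A Lipschitz transport map would suffice. However, there are positive continuous densities on a cube that no Lipschitz map sends to the uniform law (Dymond et al., 2018). We avoid this obstruction with a random map whose mean-square stretch is bounded on each fixed pair. For any given kernel, some realization of the map then has small energy.

Our contributions are the following.

1. For $1\le p<d$, we construct a random map that sends any non-collapsed law (Assumption 1) exactly to the uniform law on $[0,1]^d$, with bounded $L^p$ stretch on every pair. No continuity or lower bound on the density is needed.

2. For $d\ge3$ and non-collapsed features in $\mathbb R^d$ with a common law, we characterize the references with a finite price and determine that price up to constants.

3. Our bounds are uniform in the number of modalities. For unequal feature laws they contain an additive term, and we show that such a term is necessary already for two modalities.

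4. We show that Gaussians and finite Gaussian mixtures with a common nonsingular covariance on $\mathbb R^d$ have a finite price exactly when $d\ge3$. The price of a symmetric two-component mixture grows at least exponentially in its squared separation.

### 1.1 Related Works

**Alignment under distributional constraints.** JK-EGW builds on Gromov–Wasserstein transport (Mémoli, 2011). Work on duality, estimation, and computation (Zhang et al., 2024; Houry et al., 2026) treats the two marginals as given. The JK-EGW energy is that of Laplacian eigenmaps (Belkin and Niyogi, 2003), with the covariance constraint replaced by a constraint on the whole law. Uniform and Gaussian latent laws also serve as targets in self-supervised learning (Wang and Isola, 2020; Balestriero and LeCun, 2025). We study the loss caused by imposing such a law exactly.

**Regularity of transport.** Positive Hölder densities can be uniformized by diffeomorphisms (Moser, 1965; Dacorogna and Moser, 1990). Sobolev and Hölder estimates are known for rougher densities (Caffarelli, 1990; Rivière and Ye, 1996), although two-sided density bounds alone do not put the optimal map in $H^1$ (Wang, 1995). Even an integrated gradient bound would not control arbitrary kernels, which can concentrate where the gradient is large. Burago and Kleiner (1998) and McMullen (1998) ruled out bi-Lipschitz solutions in general. Dymond et al. (2018) ruled out Lipschitz solutions and thereby answered a question of Feige on grids. Dymond (2020) gave logarithmic bounds for random instances of that question. In the positive direction, Keleti et al. (2014) map compact spaces of dimension larger than $d$ onto a $d$-cube, and Gáspár (2026) does so for sets of positive measure in $\mathbb R^d$. These Lipschitz surjections do not prescribe the image measure.

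**Sources of the techniques.** Controlling stretch in expectation goes back to probabilistic metric embeddings (Bartal, 1996). We use a smoothing flow in the manner of Kim and Milman (2012), with an exponential square-function estimate modeled on Chang et al. (1985). Averaging independent translates resembles soft covering (Wyner, 1975). Enlarging neighborhoods of a point at small Sobolev cost is used by Hajłasz and Tyson (2008). The Hilbert-space case uses the local nondeterminism method of Berman (1973) and Pitt (1978).

### 1.2 Notation

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, and let $\lambda$ be the uniform law on $\mathbb T^d$ or $[0,1]^d$. We write $F_\#\rho$ for the image of $\rho$ under $F$, and $\Gamma(\mu,\nu)$ for the set of couplings. The symbol $|\cdot|$ denotes a Hilbert or operator norm, $|\cdot|_F$ the Frobenius norm, and $\mathcal M$ the Hardy–Littlewood maximal operator.

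The folding map $T:\mathbb T^d\to[0,1]^d$ is given by $T(y)_l=2\operatorname{dist}(y_l,\mathbb Z)$. It is $2$-Lipschitz and preserves $\lambda$. The reflection $\iota$ changes the sign of $y_1$, so $T\circ\iota=T$. Positive constants $c,C$ may change from line to line.

## 2 Alignment with a Prescribed Reference

### 2.1 Problem formulation

Let $(\mathcal X^i,\mu^i)$, $i=1,\dots,M$, be probability spaces. Let $K\ge0$ be a measurable kernel on their disjoint union. It need not be bounded or positive semidefinite.

An *encoder* $\pi=(\pi^i)_i$ into a separable Hilbert space $\mathcal Y$ is a family of couplings $\pi^i\in\Gamma(\mu^i,\rho^i)$. We call $\rho^i$ the feature law of modality $i$. Deterministic feature maps are a special case. Define
$$
\mathcal E_K(\pi)=\sum_{i,j}\iint K(x,x')|y-y'|^2\,d\pi^i(x,y)\,d\pi^j(x',y'),
\qquad
\mathcal I(\pi)=\sum_iD_{\rm KL}(\pi^i\|\mu^i\otimes\rho^i).
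$$
For a reference $\nu$ on $\mathbb R^{d_z}$ with finite second moment and $\epsilon\ge0$, the JK-EGW value is
$$
S_\epsilon(\{\mu^i\},\nu)=\inf_{\pi^i\in\Gamma(\mu^i,\nu)}\big\{\mathcal E_K(\pi)+\epsilon\,\mathcal I(\pi)\big\}.
$$
The information term is omitted when $\epsilon=0$. We compare this value with encoders that are only required not to collapse.

**Assumption 1 (Non-collapse).** *Fix an integer $d\ge1$ and $D\ge1$. One of the following conditions holds for all feature laws $\rho$ under consideration.*

*(a) $\mathcal Y=\mathbb R^d$, and the image of $\rho$ in $\mathbb T^d$ has density at most $D$.*

*(b) For a fixed $d'>d$, $\rho(B(y,r))\le Dr^{d'}$ for all $y\in\mathcal Y$ and $r>0$.*

Condition (a) holds, for some $D$, for any bounded density with bounded support and for any density dominated by a multiple of a Gaussian. Condition (b) places no restriction on the ambient dimension.

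The *price* $\mathsf P_{d,D}(\nu)\in[0,\infty]$ is the least constant such that
$$
S_0(\{\mu^i\},\nu)\le\mathsf P_{d,D}(\nu)\,\mathcal E_K(\pi)
$$
for all $M$, all data and kernels, and all encoders satisfying (a) with $\rho^1=\dots=\rho^M$.

### 2.2 The Dirichlet cost of a reference

Define
$$
\mathcal D_d(\nu)=\inf\Big\{\int_{\mathbb T^d}|\nabla\Psi|_F^2:\ \Psi\in H^1(\mathbb T^d;\mathbb R^{d_z}),\ \Psi_\#\lambda=\nu\Big\},
$$
with $\inf\emptyset=\infty$. A finite infimum is attained, by Rellich's theorem. This quantity is the small-bandwidth limit of one particular alignment problem.

**Proposition 2 (Local kernels).** *Let $d\ge1$, $M=1$, and $(\mathcal X^1,\mu^1)=(\mathbb T^d,\lambda)$. Let $K(x,x')=\varphi_t(x-x')/t$, where $\varphi_t$ is the periodized density of $N(0,tI_d)$. Then $S_0(\lambda,\nu)\to\mathcal D_d(\nu)$ as $t\to0$. Consequently, $\mathsf P_{d,D}(\nu)\ge\mathcal D_d(\nu)/(4d)$.*

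The proof is in Appendix A. The next section shows that, for $d\ge3$, this example is the worst case up to constants.

## 3 Theoretical Analysis

### 3.1 The Price of a Reference

Let
$$
K_{\ne}=\sum_{i,j:\ \rho^i\ne\rho^j}\iint K\,d\mu^i\,d\mu^j
$$
be the total affinity between modalities whose feature laws differ.

**Theorem 3 (Reshaping non-collapsed features).** *Let $d\ge3$ and $\theta\in(0,1]$. Suppose that $\pi$ satisfies Assumption 1 and that $\mathcal D_d(\nu)<\infty$. There are Borel maps $\Psi^i:\mathcal Y\to\mathbb R^{d_z}$ with $\Psi^i_\#\rho^i=\nu$ for which the encoder $\tilde\pi^i=(\mathrm{id}\times\Psi^i)_\#\pi^i$ satisfies*
$$
\mathcal E_K(\tilde\pi)\le\mathcal D_d(\nu)\big(C\,\mathcal E_K(\pi)+\theta K_{\ne}\big).
$$
*Here $C$ depends only on $d,D,\theta$, and on $d'$ in case (b). In particular, for every $\epsilon\ge0$,*
$$
S_\epsilon(\{\mu^i\},\nu)\le\mathcal D_d(\nu)\big(C\,\mathcal E_K(\pi)+\theta K_{\ne}\big)+\epsilon\,\mathcal I(\pi).
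$$

The constant does not depend on $M$, on $K$, or, in case (b), on the dimension of $\mathcal Y$. Deterministic encoders remain deterministic. Taking $\theta=1$ and $K_{\ne}=0$, and using Proposition 2, gives the characterization.

**Corollary 4 (Characterization of the price).** *For $d\ge3$, $D\ge1$, and every reference $\nu$,*
$$
\frac1{4d}\,\mathcal D_d(\nu)\le\mathsf P_{d,D}(\nu)\le C_{d,D}\,\mathcal D_d(\nu).
$$
*Thus $\nu$ has a finite price if and only if it is the law of an $H^1$ map on $\mathbb T^d$.*

When the feature laws differ, no purely multiplicative bound holds.

**Proposition 5 (Unequal feature laws).** *Let $d\ge1$, and suppose that $\nu$ is not a point mass. The ratio $S_0/\mathcal E_K(\pi)$ is unbounded over instances with $M=2$ whose encoders satisfy Assumption 1(a) with $D=2$.*

### 3.2 Proof Sketch

Theorem 3 follows by averaging from a statement that does not involve a kernel.

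**Theorem 6 (Exact uniformization with bounded stretch).** *Let $1\le p<d$ and $\theta\in(0,1]$, and fix one case of Assumption 1. On a common probability space there are jointly measurable random maps $F_\rho:\mathcal Y\to[0,1]^d$, one for each admissible law $\rho$, such that:*

*(i) $(F_\rho)_\#\rho=\lambda$ almost surely;*

*(ii) $\big(\mathbb E|F_\rho(y)-F_\rho(y')|^p\big)^{1/p}\le C|y-y'|$ for all $y,y'$;*

*(iii) $\mathbb E|F_\rho(y)-F_{\tilde\rho}(y)|^2\le\theta$ for all $y$ and all admissible $\rho,\tilde\rho$.*

*The constant depends only on $d,D,p,\theta$, and on $d'$ in case (b).*

Some form of non-collapse is necessary. By (ii) and Markov's inequality, in expectation half of the mass of $B(y,r)$ lands within $2Cr$ of $F_\rho(y)$. Then (i) gives $\rho(B(y,r))\le C'r^d$. So a compactly supported law on $\mathbb R^d$ admits a map with (i) and (ii) exactly when it has a bounded density.

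To construct the map, we cut the source into thin shells shrinking to a random point. We place the shells on the target one at a time, starting from the outside. Each shell is spread over the target and occupies only a small fraction of the remaining capacity at every location. We then change coordinates so that the remaining capacity is uniform again. The capacity tends to zero, so the final law is exact.

The irregularities of a shell affect only the maps used for later shells. Each later shell is placed with fresh random shifts, so a fixed pair of points encounters these irregularities at a random location. This turns integrated gradient bounds into bounds for every pair.

It remains to control the growing composition of coordinate changes. Splitting each shell into many independently shifted slices makes its density nearly constant. The resulting coordinate changes have gradients in very high $L^q$ spaces, and Hölder's inequality controls their composition. A shell of radius $r$ is stretched by about $1/r$ and contains a given point with probability of order $r^d$. The contributions $r^{d-p}$ are summable because $p<d$. The complete proof is in Appendices B and D.

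## 4 Choosing the Reference

For $d\ge3$, Corollary 4 reduces the worst-case cost of a reference to $\mathcal D_d(\nu)$.

**Proposition 7 (Common references).**

*(a) The uniform law on $[0,1]^d$ has $\mathcal D_d\le4d$.*

*(b) Let $\nu$ be a Gaussian, or a finite Gaussian mixture with a common covariance, on $\mathbb R^d$. Assume the covariance is nonsingular. Then $\mathcal D_d(\nu)$ and $\mathsf P_{d,D}(\nu)$ are finite if $d\ge3$ and infinite if $d\le2$.*

*(c) If $\nu=\frac12N(-Re_1,I_d)+\frac12N(Re_1,I_d)$ with $R\ge1$, then $\mathcal D_d(\nu)\ge c_d\,e^{(R-1)^2/2}$.*

*(d) If the support of $\nu$ splits into two nonempty sets at positive distance, then $\mathcal D_d(\nu)=\infty$.*

The references that have finite Dirichlet cost and do not collapse form a single equivalence class.

**Corollary 8 (Equivalent references).** *Let $d\ge3$. Suppose that $\nu,\nu'$ on $\mathbb R^d$ satisfy Assumption 1(a) and have finite $\mathcal D_d$. There is $C=C(\nu,\nu')$ such that, for all $M$, all data and kernels, and all $\epsilon\ge0$,*
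$$
C^{-1}S_\epsilon(\{\mu^i\},\nu')\le S_\epsilon(\{\mu^i\},\nu)\le C\,S_\epsilon(\{\mu^i\},\nu').
$$

By Propositions 2 and 7, this equivalence fails between the uniform and Gaussian references when $d\le2$. The proofs for this section are in Appendix C.

## 5 Conclusion

For non-collapsed features in $\mathbb R^d$ with a common law and $d\ge3$, the worst-case cost of prescribing a latent law is its Dirichlet cost, up to constants. This gives a criterion for choosing the reference that is uniform over kernels and over the number of modalities.

The results concern the alignment objective. Our maps are many-to-one, so they do not by themselves guarantee good retrieval. We have not tracked the dependence of the constants on $d$. We also leave open the upper bound in Corollary 4 for $d=2$, and the endpoint $d'=d$ in Assumption 1(b).

## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
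- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
- M. Belkin and P. Niyogi. Laplacian eigenmaps for dimensionality reduction and data representation. *Neural Comput.* 15, 2003.
- S. Berman. Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.* 23, 1973.
- J. Bourgain, H. Brezis, and P. Mironescu. Another look at Sobolev spaces. In *Optimal Control and Partial Differential Equations*, 2001.
- D. Burago and B. Kleiner. Separated nets in Euclidean space and Jacobians of biLipschitz maps. *GAFA* 8, 1998.
- L. Caffarelli. Interior $W^{2,p}$ estimates for solutions of the Monge–Ampère equation. *Ann. of Math.* 131, 1990.
- S.-Y. A. Chang, J. M. Wilson, and T. Wolff. Some weighted norm inequalities concerning the Schrödinger operators. *Comment. Math. Helv.* 60, 1985.
- B. Dacorogna and J. Moser. On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C* 7, 1990.
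- M. Dymond. Lipschitz constant $\log n$ almost surely suffices for mapping $n$ grid points onto a cube. arXiv:2010.15073, 2020.
- M. Dymond, V. Kaluža, and E. Kopecká. Mapping $n$ grid points onto a square forces an arbitrarily large Lipschitz constant. *GAFA* 28, 2018.
- A. Gáspár. Solution of Laczkovich's Lipschitz mapping problem. arXiv:2610.38834, 2026.
- J. Griepentrog, W. Höppner, H.-C. Kaiser, and J. Rehberg. A bi-Lipschitz continuous, volume preserving map from the unit ball onto a cube. *Note Mat.* 28, 2008.
- P. Hajłasz and J. Tyson. Sobolev Peano cubes. *Michigan Math. J.* 56, 2008.
- G. Houry, J. Feydy, and F.-X. Vialard. Gromov–Wasserstein at scale, beyond squared norms. arXiv:2602.06658, 2026.
- T. Keleti, A. Máthé, and O. Zindulka. Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. *IMRN*, 2014.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* 354, 2012.
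- C. McMullen. Lipschitz maps and nets in Euclidean space. *GAFA* 8, 1998.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.* 11, 2011.
- D. Mikulincer and Y. Shenfeld. On the Lipschitz properties of transportation along heat flows. In *Geometric Aspects of Functional Analysis*, 2023.
- J. Moser. On the volume elements on a manifold. *Trans. AMS* 120, 1965.
- L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.* 27, 1978.
- T. Rivière and D. Ye. Resolutions of the prescribed volume form equation. *NoDEA* 3, 1996.
- E. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
- N. Trudinger. On imbeddings into Orlicz spaces and some applications. *J. Math. Mech.* 17, 1967.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
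- X.-J. Wang. Some counterexamples to the regularity of Monge–Ampère equations. *Proc. AMS* 123, 1995.
- Y. F. Wu, Y. Zhu, and N. Shi. Multimodal alignment through joint kernel entropic Gromov–Wasserstein optimal transport. arXiv:2608.04234, 2026.
- A. Wyner. The common information of two dependent random variables. *IEEE Trans. Inform. Theory* 21, 1975.
- Z. Zhang, Z. Goldfeld, Y. Mroueh, and B. Sriperumbudur. Gromov–Wasserstein distances: Entropic regularization, duality and sample complexity. *Ann. Statist.* 52, 2024.

## Appendix A. Proofs for Section 2

### A.1 Proof of Proposition 2

We use a Fourier form of the compactness argument of Bourgain et al. (2001). For $(X,Z)\sim\pi\in\Gamma(\lambda,\nu)$, put $b(x)=\mathbb E[Z\mid X=x]$. Then
$$
\mathcal E_K(\pi)=\frac2t\,\mathbb E|Z-b(X)|^2+\sum_{n\in\mathbb Z^d}\frac{2(1-e^{-2\pi^2t|n|^2})}{t}\,|\hat b(n)|^2.
$$
The Fourier weights are at most $4\pi^2|n|^2$ and converge to this value. Hence $S_0\le\mathcal D_d(\nu)$.

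Conversely, take couplings with bounded energy along a sequence $t\to0$. Their conditional means $b_t$ are bounded in $L^2$, and
$$
\sum_{|n|>L}|\hat b_t(n)|^2\le C(t+L^{-2}).
$$
A subsequence therefore converges in $L^2$ to some $\Psi$. Since $\mathbb E|Z-b_t(X)|^2\to0$, we have $\Psi_\#\lambda=\nu$. Fatou's lemma bounds $\int|\nabla\Psi|_F^2$ by the lower limit of the energies. Thus $S_0\to\mathcal D_d(\nu)$.

Finally, the deterministic encoder $T$ satisfies Assumption 1(a) with $D=1$ and has energy at most $4d$. ∎

## Appendix B. Proofs for Section 3

### B.1 Random windings and two auxiliary lemmas

Throughout B.1–B.4 we have $d\ge2$. Given shifts $\xi_k\in[0,1]^d$, define $W$ on the slice $I_k=[k,k+1)\times[-1,1]^{d-1}$ by
$$
W(\tau,w)=(2\tau,w)+(k+1-\tau)\xi_{k-1}+\xi_k+(\tau-k)\xi_{k+1}.\tag{1}
$$
The formulas agree at the ends of adjacent slices, so $W$ is $C_d$-Lipschitz. On each slice it is injective, has Jacobian in $[1,3]$, and has an image of diameter at most $C_d$. This gives the following property.

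> **(W)** Modulo $\mathbb Z^d$, the map $W$ sends a measure on $I_k$ with density at most $h$ to a measure with density at most $C_dh$. That density is the translate by $\xi_k$ of a function determined by $\xi_{k-1}$ and $\xi_{k+1}$.

Fix a real radial Schwartz function $\eta$ with $\hat\eta(\omega)=1$ for $|\omega|\le1/2$ and $\hat\eta(\omega)=0$ for $|\omega|\ge1$. For bounded $f$ on $\mathbb T^d$, let $f_{(r)}=f*\eta_r$, where $\eta_r=r^{-d}\eta(\cdot/r)$. With $r=e^{-u}$, define
$$
A_u(y)^2=\int_{\mathbb R^d}\frac{|r\nabla f_{(r/2)}(y-rz)|^2}{(1+|z|^2)^d}\,dz,
\qquad
\sigma[f](y)^2=\int_0^\infty A_u(y)^2\,du.\tag{2}
$$
At each point, $\sigma[f]$ is a seminorm in $f$ that vanishes on constants. It commutes with translations and with $\iota$.

**Lemma 9 (Random superposition).** *Let the $\xi_k$ be independent, each either uniform on $[0,1]^d$ or identically zero. Let $g=\sum_kg_k(\cdot-\xi_k)$ be a sum over $N$ consecutive indices, at most two of which have a zero shift. Suppose that $g_k$ is determined by $\xi_{k-1},\xi_{k+1}$, has mean zero on $\mathbb T^d$, and satisfies $\|g_k\|_\infty\le1/N$. Then*
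$$
\mathbb E\int\exp\big(c_dN(g^2+\sigma[g]^2)\big)\,d\lambda\le2.
$$

In the next lemma, maps of the torus are identified with lifts of the form identity plus periodic.

**Lemma 10 (Transport fixing a hyperplane).** *There are $\delta_0\in(0,1)$ and $C_0$, depending only on $d$, with the following property. Let $f$ be a probability density on $\mathbb T^d$ with $f\circ\iota=f$ and $\|f-1\|_\infty\le\delta_0$. There are smooth diffeomorphisms $X_u$, $u\ge0$, depending measurably on $f$ and converging uniformly to a map $H$, such that:*

*(i) $H_\#\lambda=f\lambda$ and $(X_u)_\#\lambda\le2\lambda$;*

*(ii) $H$ commutes with $\iota$ and fixes every point with $y_1\in\mathbb Z$;*

*(iii) $\|H-\mathrm{id}\|_\infty\le C_0\|f-1\|_{L^{2d}}$;*

*(iv) for all $q\ge2$ and $u\ge0$, $\ \int|\nabla X_u|^q\le C_0q^d\int\exp(C_0q^2\sigma[f]^2)$.*

Both lemmas are proved in Appendix D. It is essential that $\delta_0$ does not depend on $q$.

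### B.2 Uniformizing an anchored law

Call a law $\mu$ on $[0,1]^d$ *anchored* if its density is at most $D_1$ and
$$
\mu([0,r]^d)\ge r^d/2\qquad(0<r\le1).
$$
Constants in this subsection depend only on $d,D_1,p$.

**Proposition 11.** *For each integer $\Lambda\ge\Lambda_0(d,D_1,p)$ there is a deterministic function $L$ with $\|L\|_{L^p([0,1]^d)}\le C\Lambda$, and there are random maps $\Phi_\mu:[0,1]^d\to[0,1]^d$ on a common probability space, with the following properties. For all anchored $\mu,\tilde\mu$ and all $x,x'\ne0$, we have $(\Phi_\mu)_\#\mu=\lambda$ and*
$$
\big(\mathbb E|\Phi_\mu(x)-\Phi_\mu(x')|^p\big)^{1/p}\le C|x-x'|\big(L(x)+L(x')\big),\tag{3}
$$
$$
\mathbb E|\Phi_\mu(x)-\Phi_{\tilde\mu}(x)|^2\le C/\Lambda.\tag{4}
$$

*Proof.* **Shells.** For $x\ne0$ put
$$
s=\log(1/|x|_\infty),\qquad w=(x_2-x_1,\dots,x_d-x_1)/|x|_\infty\in[-1,1]^{d-1}.
$$
The map $x\mapsto(s,w)$ is injective and has local Lipschitz constant at most $Ce^s$. On each region where a given coordinate is largest, its absolute Jacobian is $e^{ds}$. Hence $\mu$ has density at most $D_1e^{-ds}$ in these coordinates.

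Let $\beta\in(0,1]$ be a small constant, chosen below. For $j\ge0$, shell $j$ is the set $\{j\beta\le s<(j+1)\beta\}$. Put
$$
N_j=\Lambda(j+1)^4,\qquad n_j=\sum_{i<j}N_i,\qquad \tau=n_j+N_j(s-j\beta)/\beta\quad\text{on shell }j.
$$
Shell $j$ corresponds to the slices $I_k$ with $n_j\le k<n_{j+1}$. On them, $\mu$ has density at most $D_1\beta e^{-d\beta j}/N_j$ in the coordinates $(\tau,w)$.

Set $\xi_{n_j-1}=\xi_{n_j}=0$ for every $j$, and let all other shifts be independent and uniform. Define $\phi(x)=W(\tau,w)$. On shell $j$, this map depends only on the shifts belonging to that shell. On each interface $s=j\beta$, its first coordinate is an integer.

**Remaining capacity.** Let $R_j=\mu(s\ge j\beta)$. Then $R_0=1$, $R_j\to0$, and $R_j\ge e^{-d\beta j}/2$. Push the restriction of $\mu$ to shell $j$ to the torus by $\phi$, and average the result with its reflection under $\iota$. Call the resulting density $m_j$, and put
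$$
f_j=(R_j-m_j)/R_{j+1}.
$$
Since $\int m_j=R_j-R_{j+1}$, we have $\int f_j=1$.

By (W), $f_j-1=(g+g\circ\iota)/2$, where $g$ is a sum of $N_j$ centered slice contributions as in Lemma 9. Each is bounded by $C_dD_1\beta/N_j$. Choose $\beta$ so that $C_dD_1\beta\le\delta_0$. Then $\|f_j-1\|_\infty\le\delta_0$ for every realization. Lemma 9 and convexity give
$$
\mathbb E\int\exp\big(c_dN_j((f_j-1)^2+\sigma[f_j]^2)\big)\le2.\tag{5}
$$

Let $H_j$ be the map given by Lemma 10 for $f_j$. Define
$$
G_0=\mathrm{id},\qquad G_j=H_0\circ\dots\circ H_{j-1},\qquad \Phi_\mu=T\circ G_j\circ\phi\quad\text{on shell }j,
$$
and set $\Phi_\mu(0)=0$.

**The exact marginal.** Since $(H_j)_\#\lambda=f_j\lambda$,
$$
(G_j)_\#(m_j\lambda)=R_j(G_j)_\#\lambda-R_{j+1}(G_{j+1})_\#\lambda.
$$
Summing over $j$ gives $\sum_j(G_j)_\#(m_j\lambda)=\lambda$. Also $T\circ G_j\circ\iota=T\circ G_j$, so the symmetrization does not change the image under $T\circ G_j$. Therefore $(\Phi_\mu)_\#\mu=T_\#\lambda=\lambda$.

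**The compositions.** Take $q_j=c\sqrt{N_j}$, with $c$ small enough that $C_0q_j^2\le c_dN_j$. Set $q=4d^2$ and $\gamma=(d-p)/(2p)$. Since $\sum_j1/q_j=O(\Lambda^{-1/2})$, we can choose $\Lambda_0\ge3$ so that
$$
\sum_j1/q_j\le\min\{1/q,\ \gamma\beta\}.
$$
Let $X^j_u$ be the approximants of $H_j$. By (5) and Lemma 10(iv),
$$
\mathbb E\int|\nabla X^j_u|^{q_j}\le Cq_j^d.
$$
A composition of at most $j$ approximants sends $\lambda$ to a measure bounded by $2^j\lambda$. The chain rule and Hölder's inequality on $\Omega\times\mathbb T^d$ therefore give
$$
\big\|\nabla(X^0_u\circ\dots\circ X^{j-1}_u)\big\|_{L^q(\Omega\times\mathbb T^d)}\le\prod_{i<j}(C2^jq_i^d)^{1/q_i}\le Ce^{\gamma\beta j}.
$$
We used that $\sum_i(\log q_i)/q_i$ is bounded. By uniform convergence, weak lower semicontinuity, and Fatou's lemma, the same bound holds for $\nabla G_j$.

Put $h_j=(\mathcal M|\nabla G_j|^{2d})^{1/(2d)}$. Morrey's inequality and the maximal theorem yield
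$$
|G_j(y)-G_j(y')|\le Ch_j(y)|y-y'|\quad\text{for all }y,y',
\qquad
\|h_j\|_{L^q(\Omega\times\mathbb T^d)}\le Ce^{\gamma\beta j}.\tag{6}
$$

**The stretch of a pair.** For $x$ in shell $j$, let $t(x)=\min\{1,\ \tau-n_j,\ n_{j+1}-\tau\}$. In (1), some uniform shift has coefficient at least $t(x)$. Hence $\phi(x)$, modulo $\mathbb Z^d$, has density at most $t(x)^{-d}$. It is independent of $G_j$, which depends only on earlier shells. Since $p\le q$, (6) gives
$$
\big(\mathbb E\,h_j(\phi(x))^p\big)^{1/p}\le Ce^{\gamma s}\,t(x)^{-d/q}.\tag{7}
$$
Define $L(x)=N_je^{(1+\gamma)s}t(x)^{-d/q}$. Under Lebesgue measure, $s$ has density $de^{-ds}$. Moreover, $dp/q<1$ and $(1+\gamma)p=(d+p)/2$. Thus
$$
\int L^p\le C\sum_jN_j^p\,e^{-(d-p)\beta j/2}\le C\Lambda^p.
$$

If $|x-x'|\ge\beta|x|_\infty/4$, then (3) holds because $\Phi_\mu$ is bounded and $L(x)\ge1/|x|_\infty$.

Otherwise, $s$ stays within distance less than $\beta$ of $s(x)$ along the segment $[x,x']$. The endpoints then lie in the same shell or in adjacent shells, and $\phi$ is $CN_je^{s(x)}$-Lipschitz on the segment. If they lie in the same shell, (6) and (7) give (3). If they lie in adjacent shells, choose $x''$ on the segment and on their interface. Both relevant maps $G_j$ fix $\phi(x'')$. Applying (6) and (7) to $(x,x'')$ and to $(x',x'')$ proves (3).

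**Comparison of two laws.** The map $\phi$ does not depend on $\mu$. By Lemma 10(iii) and (5),
$$
\|\Phi_\mu(x)-T\phi(x)\|_{L^2(\Omega)}\le2\sum_i\big(\mathbb E\|H_i-\mathrm{id}\|_\infty^2\big)^{1/2}\le C\sum_iN_i^{-1/2}\le C\Lambda^{-1/2}.
$$
This proves (4). ∎

### B.3 Proof of Theorem 6 under Assumption 1(a)

Reduction modulo $\mathbb Z^d$ is $1$-Lipschitz, so we may take $\rho$ to be a law on $\mathbb T^d$ with density at most $D$. We first make it anchored.

Use a new family of shifts, all uniform, and an independent uniform $U\in\mathbb T^d$. With $x=T(y)$, set
$$
\phi_0(y)=W(\Lambda x_1,x_2,\dots,x_d)+U\in\mathbb T^d.
$$
This map is $C\Lambda$-Lipschitz, and $\phi_0(y)$ is uniform for each $y$. By (W), the density $f$ of $(\phi_0)_\#\rho$ is at most $D_1=C_dD$. Lemma 9, applied to $(f-1)/D_1$ before the translation by $U$, gives $\mathbb E\|f-1\|_2^2\le C/\Lambda$.

If $(T\circ\phi_0)_\#\rho$ is not anchored, the average of $f$ over some cube centered at $0$ is less than $1/2$. Since $U$ is uniform, the maximal theorem bounds the probability of this event by
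$$
C\,\mathbb E\|\mathcal M(f-1)\|_2^2\le C/\Lambda.
$$
Take $\Lambda\ge\Lambda_0$ large enough that this is at most $1/2$.

Draw a single sequence of independent copies of $\phi_0$, independent of the shifts in Proposition 11. For each $\rho$, let $\phi_\rho$ be the first copy for which $\mu=(T\circ\phi_\rho)_\#\rho$ is anchored. Define
$$
F_\rho=\Phi_\mu\circ T\circ\phi_\rho.
$$
Property (i) follows from Proposition 11.

The law of $\phi_\rho$ is at most twice the law of $\phi_0$. Hence $T\phi_\rho(y)$ has density at most $2$ for each $y$. Conditioning on $\phi_\rho$ and using (3),
$$
\big(\mathbb E|F_\rho(y)-F_\rho(y')|^p\big)^{1/p}\le C\Lambda\|L\|_p\,|y-y'|\le C\Lambda^2|y-y'|.
$$
Two given laws both select the first copy except with probability $C/\Lambda$. By (4) and boundedness of the cube,
$$
\mathbb E|F_\rho(y)-F_{\tilde\rho}(y)|^2\le C/\Lambda.
$$
Choosing $\Lambda$ in terms of $\theta$ proves (ii) and (iii). Every step of the construction is measurable in $\rho$, $y$, and the shifts. ∎

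### B.4 Proof of Theorem 6 under Assumption 1(b)

Choose $\alpha,a>1$ with $a\alpha d<d'$. Let $\Theta:\mathcal Y\to\mathbb R^d$ be a jointly measurable centered Gaussian field whose coordinates are independent with covariance
$$
\sum_{m\ge0}4^{-\alpha m}\exp(-4^m|y-y'|^2).
$$
Since $\alpha>1$, we have $\|\Theta(y)-\Theta(y')\|_{L^p}\le C|y-y'|$. We claim that the image $f$ of $\rho$ under $\Theta$, modulo $\mathbb Z^d$, has a density with
$$
\mathbb E\|f\|_\infty\le C.\tag{8}
$$

Fix distinct points $y_1,\dots,y_q$, and put
$$
r_i=1\wedge\min_{l\ne i}|y_i-y_l|,\qquad \delta_i=1\wedge\min_{l<i}|y_i-y_l|.
$$
The points lie in a copy of $\mathbb R^q$. There, each coordinate of $\Theta$ has spectral density at least $c_q(1+|\omega|)^{-q-2\alpha}$, as one sees from the term with $2^m\asymp1+|\omega|$.

Let $\psi$ be smooth, supported in the open unit ball, with $\psi(0)=1$. For real $b_1,\dots,b_q$ we have $b_i=\sum_lb_l\psi((y_l-y_i)/r_i)$. Fourier inversion and Cauchy–Schwarz against the spectral density give
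$$
\operatorname{Var}\Big(\sum_lb_l\Theta_1(y_l)\Big)\ge c_q\,b_i^2\,r_i^{2\alpha}.\tag{9}
$$
Applying this to $y_1,\dots,y_i$ shows that the variance $v_i$ of $\Theta_1(y_i)$ given the preceding values is at least $c_q\delta_i^{2\alpha}$.

For $n_1,\dots,n_q\in\mathbb Z^d$, let $Q(n)=\pi^2\operatorname{Var}(\sum_in_i\cdot\Theta(y_i))$. Gram–Schmidt writes $Q(n)=\pi^2\sum_iv_i|n_i+\sum_{l>i}c_{il}n_l|^2$. Summing successively over $n_1,\dots,n_q$ gives
$$
\sum_ne^{-Q(n)}\le C_q\prod_i\delta_i^{-\alpha d}.
$$
If all $|n_i|\ge2^j$, then (9) also gives $Q(n)\ge c_q4^j\max_ir_i^{2\alpha}$.

Let $\Delta_jf$ be the part of the Fourier series of $f$ with $2^j\le|n|<2^{j+1}$. For even $q$, expanding its $q$th power produces terms whose expectations have modulus $e^{-2Q(n)}$. Therefore
$$
\mathbb E\|\Delta_jf\|_q^q\le C_q\int\Big(\prod_i\delta_i^{-\alpha d}\Big)\exp\big(-c_q4^j\max_ir_i^{2\alpha}\big)\,d\rho^{\otimes q}.
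$$
The product is bounded in $L^a(\rho^{\otimes q})$: integrate out $y_q,y_{q-1},\dots$ and use $a\alpha d<d'$.

For $r<1$, we also have $\rho^{\otimes q}(\max_ir_i\le r)\le C_qr^{d'q/2}$. Indeed, on this event the graph of pairs at distance at most $r$ has no isolated vertex, so it contains a forest with at least $q/2$ edges.

Hölder's inequality now gives
$$
\mathbb E\|\Delta_jf\|_q^q\le C_q2^{-\varkappa jq},\qquad \varkappa=\frac{d'(1-1/a)}{2\alpha}.
$$
Bernstein's inequality gives $\|\Delta_jf\|_\infty\le C2^{jd/q}\|\Delta_jf\|_q$. Choosing an even $q>d/\varkappa$ and summing over $j$ proves (8).

Choose $D_2$ so that $\mathbb P(\|f\|_\infty>D_2)\le\theta/(4d)$ for every admissible $\rho$. From one sequence of independent copies of $\Theta$, select for each $\rho$ the first with $\|f\|_\infty\le D_2$. Compose it with the map from B.3, built with independent randomness, density bound $D_2$, and tolerance $\theta/2$.

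Property (i) is immediate. The selection increases expectations by at most a factor of two, which gives (ii). Two laws both select the first copy except with probability $\theta/(2d)$, and the cube has squared diameter $d$. This gives (iii). ∎

### B.5 Proof of Theorem 3

Apply Theorem 6 with $p=2$ and tolerance $\theta/2$. Then
$$
\mathbb E|F_{\rho^i}(y)-F_{\rho^j}(y')|^2\le C|y-y'|^2+\theta\,\mathbf 1_{\{\rho^i\ne\rho^j\}}.
$$
Let $\Psi$ be a Borel representative of a minimizer for $\mathcal D_d(\nu)$. With an independent uniform $U\in\mathbb T^d$, put $\Psi^i(y)=\Psi(F_{\rho^i}(y)+U)$. Almost surely, $\Psi^i_\#\rho^i=\nu$ for every $i$.

For fixed $v,v'\in\mathbb R^d$, Parseval's identity gives
$$
\mathbb E_U|\Psi(v+U)-\Psi(v'+U)|^2\le\mathcal D_d(\nu)|v-v'|^2.
$$
By Tonelli's theorem, $\mathbb E\,\mathcal E_K(\tilde\pi)$ satisfies the asserted bound. Hence some realization with the correct marginals satisfies it. Finally, data processing gives $\mathcal I(\tilde\pi)\le\mathcal I(\pi)$. ∎

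### B.6 Proof of Proposition 5

Fix $r\in(0,1/2]$ and let $Q=[0,r]^d$. On two copies of $\mathbb T^d$, take
$$
\mu^1=\lambda,\qquad \mu^2=(1-r^d)\lambda+\lambda|_Q.
$$
For $t\le1$, use the kernel blocks
$$
K^{11}=0,\qquad K^{22}=r^{-2d-2}\mathbf 1_{Q\times Q},\qquad K^{12}(x,x')=K^{21}(x,x')=t^{-1/2}\varphi_t(x-x').
$$
The encoder $T$ on both copies satisfies Assumption 1(a) with $D=2$ and has energy at most $C_d$.

Consider couplings $\pi^1,\pi^2$ with $\nu$ whose energies stay bounded along a sequence $t\to0$. Let $\nu_t$ and $\nu_t^Q$ be the uniform averages of $\pi^2(\cdot\mid x)$ over $\mathbb T^d$ and over $Q$. Since $\mu^2\ge\lambda/2$, the cross-modal term couples $\nu$ and $\nu_t$ with mean-square distance $O(\sqrt t)$. Hence $\nu_t\to\nu$ weakly.

The marginal constraint reads $\nu=(1-r^d)\nu_t+r^d\nu_t^Q$, so $\nu_t^Q\to\nu$ as well. The block $K^{22}$ then gives
$$
\liminf_{t\to0}S_0\ge r^{-2}\iint|z-z'|^2\,d\nu(z)\,d\nu(z').
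$$
Letting $r\to0$ completes the proof. ∎

## Appendix C. Proofs for Section 4

### C.1 Proof of Proposition 7

**(a)** Take $\Psi=T$.

**(b)** Let $d\ge3$ and $Z\sim N(0,I_d)$. For $0<r\le1$, define $\varrho_\pm(r)$ by
$$
\mathbb P(|Z|>\varrho_+(r))=\mathbb P(|Z|<\varrho_-(r))=r^d/2.
$$
On the unit ball put $\Psi_\pm(v)=\varrho_\pm(|v|)\,v/|v|$. These maps agree on the boundary. They send the uniform law to the Gaussian conditioned to lie outside, respectively inside, its median radius.

Differentiating the defining identities shows that $\Psi_-$ is Lipschitz and that $|\varrho_+'(r)|\le C/r$. Hence
$$
|\nabla\Psi_+(v)|\le C|v|^{-1}\log(e/|v|),
$$
and $\Psi_+\in H^1$ because $d\ge3$.

There is a bi-Lipschitz homeomorphism with constant Jacobian from a cube onto the ball (Griepentrog et al., 2008). Use it to transfer $\Psi_+$ to a cube, and $\Psi_-$ to the mirror image of that cube across a face. The two maps agree on this face. They therefore form an $H^1$ map on a box with standard Gaussian law. Composing with an affine map and with $T$ gives such a map on $\mathbb T^d$.

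The convolution of a standard Gaussian with a compactly supported law is a Lipschitz image of the standard Gaussian (Mikulincer and Shenfeld, 2023). After a linear change of variables, this covers the stated mixtures. Their price is finite by Corollary 4.

If $d\le2$, every $\Psi\in H^1(\mathbb T^d)$ satisfies $\int e^{a|\Psi|^2}<\infty$ for all $a>0$. For $d=1$ the map is bounded. For $d=2$, subtract a smooth approximation and apply Trudinger's (1967) inequality. A nondegenerate Gaussian mixture lacks this integrability. Thus $\mathcal D_d(\nu)=\infty$, and the price is infinite by Proposition 2.

**(c)** Suppose $\Psi_\#\lambda=\nu$, and let $h$ be the first coordinate of $\Psi$ truncated to $[-1,1]$. Then $\int h=0$ and $\int|h|\ge1/2$. The $L^1$ Poincaré inequality and Cauchy–Schwarz give
$$
c_d\le\int|\nabla h|\le\nu(|z_1|<1)^{1/2}\Big(\int|\nabla\Psi|_F^2\Big)^{1/2}.
$$
Now use $\nu(|z_1|<1)\le e^{-(R-1)^2/2}$.

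**(d)** Take a Lipschitz function equal to $0$ on one part of the support and $1$ on the other. Its composition with $\Psi$ would be a nonconstant $\{0,1\}$-valued function in $H^1(\mathbb T^d)$, which is impossible. ∎

### C.2 Proof of Corollary 8

Every encoder that is feasible for $\nu'$ satisfies Assumption 1(a) and has $K_{\ne}=0$. Apply Theorem 3 with $\theta=1$ and take the infimum over such encoders. Then exchange $\nu$ and $\nu'$. ∎

## Appendix D. Proofs of the Auxiliary Lemmas

All constants in this appendix depend only on $d$.

### D.1 Proof of Lemma 9

We use two classical facts (Stein, 1993, Sections II.2 and IV.4).

- For bounded $f$, the measure $|r\nabla f_{(r/2)}(z)|^2\,dz\,dr/r$ is a Carleson measure with norm at most $C\|f\|_\infty^2$.
- The integral of a nonnegative function against a Carleson measure is at most a constant times the Carleson norm times the integral of its nontangential maximal function.

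Apply the second fact to the averages of a function $h\ge0$ against the dilates of $(1+|z|^2)^{-d}$. Their nontangential maximal function is at most $C\mathcal Mh$. For $l\ge2$ with conjugate exponent $l'$, we obtain
$$
\int\sigma[f]^2h\le C\|f\|_\infty^2\int\mathcal Mh\le Cl\,\|f\|_\infty^2\|h\|_{l'}.
$$
By duality, $\|\sigma[f]^2\|_l\le Cl\|f\|_\infty^2$. Equivalently, the subgaussian norm of $\sigma[f]$ on $(\mathbb T^d,\lambda)$ satisfies
$$
\|\sigma[f]\|_{\psi_2}\le C\|f\|_\infty.\tag{10}
$$

By (2), $(f(y)^2+\sigma[f](y)^2)^{1/2}$ is the norm of a Hilbert-space vector $\mathcal Tf(y)$. The operator $\mathcal T$ is linear and commutes with translations. If $\int f=0$, then $\int\mathcal Tf=0$.

Fix $y$ and condition on the odd shifts. For even $k$ with a uniform shift, the vectors $Y_k=\mathcal Tg_k(y-\xi_k)$ are independent and centered. By (10), their norms have $\psi_2$-norm at most $C/N$. Put $V=(\sum_k|Y_k|^2)^{1/2}$. Bernstein's inequality for subexponential variables gives
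$$
\|V\|_l\le C\sqrt{N+l}/N.
$$
Symmetrization and the Kahane–Khintchine inequality give $\|\sum_kY_k\|_l\le C\sqrt l\,\|V\|_l$. Cauchy–Schwarz gives $\|\sum_kY_k\|_l\le\sqrt N\,\|V\|_l$. Use the first bound when $l\le N$ and the second when $l>N$. In both cases,
$$
\Big\|\sum_kY_k\Big\|_l\le C\sqrt{l/N}.
$$

Thus the even terms have $\psi_2$-norm at most $C/\sqrt N$ on $\Omega\times\mathbb T^d$. The odd terms are treated in the same way. By (10), each of the at most two unshifted terms has norm at most $C/N$ on this space. The triangle inequality completes the proof. ∎

### D.2 Proof of Lemma 10

Write $r=e^{-u}$. We have $f_{(1)}=1$ and $A_u\le C\delta_0$. For small $\delta_0$, also $1/2\le f_{(r)}\le2$.

**The flow.** Define a radial Schwartz function $\zeta$ by
$$
\hat\zeta(\omega)=-\frac{\omega\cdot\nabla\hat\eta(\omega)}{4\pi^2|\omega|^2},
$$
and let $g=f*\zeta_r$. Then $\partial_uf_{(r)}=-r^2\Delta g$. The Fourier supports show that $f_{(r)}=f_{(r/2)}*\eta_r$ and $g=f_{(r/2)}*\zeta_r$. By Cauchy–Schwarz,
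$$
r^l|\nabla^lf_{(r)}|+r^l|\nabla^lg|\le CA_u\qquad(1\le l\le4).\tag{11}
$$

Let $m=\lceil1/r\rceil$ and $\chi(y_1)=\sin(2\pi my_1)/(2\pi m)$. Write $\nabla'$ and $\Delta'$ for the operators in $y_2,\dots,y_d$. Define
$$
V_u=\frac{r^2}{f_{(r)}}\Big(\partial_1g+\chi\,\Delta'g,\ \ \nabla'g-\partial_1(\chi\nabla'g)\Big).
$$
The two terms containing $\chi$ cancel in the divergence of $f_{(r)}V_u$. Hence
$$
\partial_uf_{(r)}+\operatorname{div}(f_{(r)}V_u)=0.
$$
Since $g$ is even in $y_1$, the field commutes with $\iota$. It vanishes when $y_1\in\mathbb Z$, because there $\partial_1g=\chi=0$ and $\partial_1\chi=1$. From (11) and $|\partial_1^l\chi|\le Cr^{1-l}$,
$$
|\nabla^lV_u|\le Cr^{1-l}A_u\qquad(l=0,1,2).\tag{12}
$$

Let $X_u$ be the flow of $V_u$ with $X_0=\mathrm{id}$. Then $(X_u)_\#\lambda=f_{(r)}\lambda$. By (12), $X_u$ converges uniformly to a map $H$. This proves (i) and (ii). Hölder's inequality gives $\|A_u\|_\infty\le Cr^{-1/2}\|f-1\|_{2d}$, and integrating (12) with $l=0$ proves (iii).

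**A majorant.** Put
$$
B_u^2=A_u^2+\int_0^ue^{-(u-v)/2}A_v^2\,dv,\qquad \Sigma_u=\int_0^uB_v^2\,dv.
$$
Then $\Sigma_u\le3\sigma[f]^2$. Differentiating the kernel in (2) gives $|\nabla A_v^2|\le Ce^vA_v^2$. In particular,
$$
A_v(y')\le CA_v(y)\qquad\text{whenever }|y-y'|\le e^{-v}.\tag{13}
$$
Fubini's theorem gives $\int_0^ue^{-(u-v)}B_v^2\,dv\le3B_u^2$. Consequently,
$$
r|\nabla B_u^2|+r|\nabla\Sigma_u|\le CB_u^2.\tag{14}
$$

**Oscillation of the derivative.** Fix a unit vector $\mathbf e$, and let $a_u(y)=\nabla X_u(X_u^{-1}y)\,\mathbf e$. We claim that
$$
r|\nabla a_u|\le CB_u|a_u|.\tag{15}
$$
For $v\le u$, put $Y_v=X_v\circ X_u^{-1}$ and $b_v=a_v\circ Y_v$. Then
$$
\partial_vb_v=\nabla V_v(Y_v)\,b_v,\qquad b_0=\mathbf e,\qquad b_u=a_u.
$$
By (12), the propagator of this equation from $v$ to $u$ and its inverse have norm at most $e^{C\delta_0(u-v)}$. The same bound therefore holds for $|\nabla Y_v|$ and for $|b_v|/|a_u|$. Also $|Y_v(y)-y|\le C\delta_0e^{-v}$, so (12) and (13) give $|\nabla^2V_v(Y_v(y))|\le Ce^vA_v(y)$.

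Differentiating the equation in $y$ and applying Duhamel's formula gives
$$
|\nabla a_u|\le Ce^u|a_u|\int_0^ue^{-(1-3C\delta_0)(u-v)}A_v\,dv.
$$
Choose $\delta_0$ so that $3C\delta_0\le1/2$. Cauchy–Schwarz then proves (15).

**A decreasing integral.** Let $\kappa\ge1$ be a constant to be chosen. Define
$$
Z=|a_u|^qe^{-\kappa q^2\Sigma_u},\qquad P=\frac{a_u\otimes a_u}{|a_u|^2},\qquad J(u)=\int Z\circ X_u\,d\lambda=\int Zf_{(r)}\,d\lambda.
$$
Then $J(0)=1$. Differentiating along trajectories, for almost every $u$,
$$
J'(u)=\int Zf_{(r)}\Big(q\langle\nabla V_u,P\rangle_F-\kappa q^2B_u^2-\kappa q^2\,V_u\cdot\nabla\Sigma_u\Big).
$$
By (12) and (14), $|V_u\cdot\nabla\Sigma_u|\le C\delta_0B_u^2\le B_u^2/2$ when $\delta_0$ is small.

To bound the first term, let $\psi=\psi_0(\kappa q^2B_u^2)$. Here $\psi_0$ is a fixed smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$. Where $\psi<1$, we have $\sqrt\kappa\,qB_u\ge1$. Thus
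$$
(1-\psi)\,q\,|\langle\nabla V_u,P\rangle_F|\le C\sqrt\kappa\,q^2B_u^2.
$$
On the support of $\psi$, we have $\sqrt\kappa\,qB_u\le2$. There, (11), (14), and (15) give
$$
r\big(|\nabla\log Z|+|\nabla\log f_{(r)}|+|\nabla P|+|\nabla\psi|\big)\le C(qB_u+\kappa q^2B_u^2)\le C\sqrt\kappa\,qB_u.
$$
Integrating by parts and using $|V_u|\le CrB_u$,
$$
q\int Zf_{(r)}\psi\,\langle\nabla V_u,P\rangle_F=-q\int V_u\cdot\operatorname{div}(Zf_{(r)}\psi P)\le C\sqrt\kappa\,q^2\int Zf_{(r)}B_u^2.
$$
Altogether,
$$
J'(u)\le\big(C\sqrt\kappa-\kappa/2\big)\,q^2\int Zf_{(r)}B_u^2.
$$
For $\kappa$ large, depending only on $d$, this is nonpositive. Hence $J(u)\le1$ for all $u\ge0$ and $q\ge2$.

**Conclusion.** Apply this bound with $2q$ in place of $q$. Cauchy–Schwarz and $\Sigma_u\le3\sigma[f]^2$ give
$$
\int|\nabla X_u\,\mathbf e|^q\le\Big(2\int e^{12\kappa q^2\sigma[f]^2}\Big)^{1/2}.
$$
For any $d\times d$ matrix $E$, the average of $|E\mathbf e|^q$ over the unit sphere is at least $cq^{-d}|E|^q$. To see this, restrict to the vectors whose inner product with a leading right singular vector is at least $1-1/q$. Averaging the last display over $\mathbf e$ proves (iv). ∎
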